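\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\eps}{\varepsilon}
\newcommand{\tec}{\tau_{\mathrm{mix}}^{\mathrm{ec}}}
\newcommand{\tun}{\tau_{\mathrm{mix}}^{\mathrm{unif}}}

\title{Cutting at the First Decision:\\ A Short Proof of the Entropy-Cut Mixing Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to sample from a sharpened language model is to cut the current trace repeatedly, redraw its suffix, and apply a Metropolis--Hastings correction.
Zhou, Mehrotra, and Liu proved that the choice of cut matters.
On an approximately symmetric reasoning tree of depth $T$ with $k$ decisions, the first at depth $b$, cutting at entropy jumps mixes in $O(k)$ steps, while cutting uniformly needs $\Omega(T/b)$.
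We give a self-contained proof of their theorem that consists of one formula, one induction, and one union bound.
Both halves come from a single estimate, valid for every tree and every cut distribution, in terms of the probability of cutting at or before the first decision.
The proof needs neither isomorphic subtrees nor the restriction $b\le T/2$, and it gives matching bounds for both samplers.
\end{abstract}

\section{Introduction}

A base language model $p$ often reasons better when its traces are drawn from the \emph{power distribution} $\Pi_T(x)\propto p(x)^\alpha$.
Karan and Du~\cite{KD25} target this distribution with a Metropolis--Hastings (MH) chain that redraws the trace from a uniformly random position.
Zhou, Mehrotra, and Liu~\cite{ZML26} cut where the next-token entropy jumps, and their main theorem separates the mixing times of the two chains.
That theorem concerns two specific samplers on a highly symmetric tree, which leads us to ask:
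\begin{center}
\textit{How little of this structure does a proof of the separation need?}
\end{center}

\paragraph{Prior Work.}
The only proof we know is the one in~\cite{ZML26}.
It first uses the symmetry of the tree to encode the leaves as a product set.
It then conditions on a cut at the first branch, checks that the cut probabilities cancel from the acceptance ratio, and recognizes an independence sampler.
A case analysis of importance weights gives a minorization, which yields conductance bounds and, by regeneration, the upper bound.
The lower bound comes from a logarithmic estimate of the probability of staying in one subtree.
The conductance bounds can simply be deleted, and the independence sampler can be handled by classical arguments~\cite{MT96,Liu96,Wan20}.
What remains still passes through an auxiliary chain and analyzes the two samplers separately.

\paragraph{Our Approach.}
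We keep the two mechanisms of~\cite{ZML26}, a minorization and a bottleneck at the first branch, and reach them directly.
The probability of an accepted MH move is the minimum of a forward term and a backward term~\cite{BD01}.
For a cut at or before the first branch, both terms have the same lower bound.
So there is no ratio to cancel, no case to distinguish, and no auxiliary chain.
The only fact we use about the tree is that all traces agree before the first branch.
The tools are classical, and Appendix~\ref{app:related} credits each of them.

\paragraph{Our Contributions.}
\begin{itemize}
\item We prove the separation theorem of~\cite{ZML26} with explicit constants and fewer hypotheses (Theorem~\ref{thm:separation}). The proof invokes no outside result.
\item We obtain it by substituting two numbers, $1/k$ and $b/T$, into one estimate for arbitrary cut distributions (Theorem~\ref{thm:first}). The same estimate gives matching bounds and covers unequal entropy jumps (Appendix~\ref{app:consequences}).
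\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the chains, Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} contains the whole proof.

\section{Preliminaries on Cut-Based Metropolis--Hastings}\label{sec:prelim}

This section recalls the samplers of~\cite{KD25,ZML26}.
As in the theorem of~\cite{ZML26}, they run in a single stage, so the length $T$ is fixed.

\paragraph{Notation.}
A trace is a sequence $x=x_{0:T}$ over a finite vocabulary, and $x_{<m}=x_{0:m-1}$.
We write $\pi=\Pi_T$ for the target and $q=p_{\mathrm{prop}}$ for the proposal model.
Inequalities between measures are pointwise.

\paragraph{The Chain.}
From the state $x$, draw a cut $m\in\{1,\dots,T\}$ from a \emph{cut distribution} $\lambda(\cdot\,;x)$, keep $x_{<m}$, and redraw the rest from $q$.
The probability of cutting at $m$ and proposing $y$ is
\[
Q_m(x,y)=\lambda(m;x)\,\mathbf 1\{y_{<m}=x_{<m}\}\,q(y_{m:T}\mid x_{<m})\,.
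\]
The chain moves to $y$ with probability
\[
\min\left\{1,\ \frac{\pi(y)\,Q_m(y,x)}{\pi(x)\,Q_m(x,y)}\right\}
\]
and otherwise stays at $x$.
With $P$ the resulting transition matrix, the worst-case total variation distance and the mixing time are
\[
d(n)=\max_x\max_A\,\bigl(\pi(A)-P^n(x,A)\bigr)\,,
\qquad
\tau_{\mathrm{mix}}(\eps)=\min\{n\ge0: d(n)\le\eps\}\,.
\]

\paragraph{Two Cut Distributions.}
The \emph{uniform-cut} chain has $\lambda(m;x)=1/T$.
The \emph{entropy-cut} chain has $\lambda(m;x)\propto\Delta_m(x)^\beta$ for a fixed $\beta>0$.
Here $\Delta_t(x)=\max\{0,h_t(x)-h_{t-1}(x)\}$, and $h_t(x)$ is the entropy of $p(\cdot\mid x_{<t})$.
(If all jumps vanish, the cut is uniform.)
We denote the two mixing times by $\tun$ and $\tec$.

\section{Results on Mixing Time}\label{sec:results}

We work in the model of~\cite{ZML26}.

\begin{definition}[Reasoning Tree]
A \emph{reasoning tree} is a rooted tree of depth $T$, labeled by tokens, whose set $\Omega$ of root-to-leaf paths $x_{0:T}$ carries all the mass of $\pi$ and $q$.
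The path $x$ has a \emph{branch node} at depth $t\in\{1,\dots,T\}$ if the prefix $x_{<t}$ has two or more children.
\end{definition}

The chains run on $\Omega$.
We take $\pi>0$ on $\Omega$, as Item~1 below guarantees, and $|\Omega|\ge2$, since otherwise there is nothing to prove.
Let $b$ be the first depth at which two paths differ ($b_1$ in~\cite{ZML26}).
Every path has its first branch node at depth $b$.

\begin{condition}[Approximate Symmetry~\cite{ZML26}]\label{cond}
Let $U$ be uniform on $\Omega$. There are $\eta\ge0$ and $\Delta>0$ such that, for all $x\in\Omega$:
\begin{enumerate}
\item $e^{-\eta}U(x)\le\pi(x)\le e^{\eta}U(x)$.
\item $U(x_{>t}\mid x_{0:t})\le e^{\eta}\,q(x_{>t}\mid x_{0:t})$ for $1<t<T$ and for $t=b-1$.
\item $\Delta_t(x)=\Delta$ at the branch nodes of $x$, and $\Delta_t(x)=0$ elsewhere.
\item Sibling subtrees are isomorphic.
\end{enumerate}
\end{condition}

In~\cite{ZML26}, Item~2 is printed with the range $1<t<T$ and applied at $t=b-1$.
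This value lies in the printed range when $b\ge3$.
We list it explicitly because, for $b\le2$, the theorem is false without it (Appendix~\ref{app:range}).

\begin{theorem}[Mixing Separation]\label{thm:separation}
Assume Items~1--3 of Condition~\ref{cond}, and let $k$ be the largest number of branch nodes on a path.
For every $\beta>0$ and $\eps\in(0,1/2)$,
\[
\tec(\eps)\le\Bigl\lceil e^{2\eta}\,k\log\frac1\eps\Bigr\rceil
\qquad\text{and}\qquad
\tun(\eps)\ge\Bigl(\frac12-\eps\Bigr)\frac Tb\,.
\]
\end{theorem}

The ceiling costs at most a factor of $2$, because its argument exceeds $\log 2$.
Hence this contains Theorem~4.1 of~\cite{ZML26}, which states $\tec(\eps)\lesssim e^{2\eta}k\log(1/\eps)$ and $\tun(\eps)=\Omega_\eps(T/b)$, assuming in addition Item~4 and, for the lower bound, $b\le T/2$.

Both bounds are instances of the next estimate.
Call a cut $m$ \emph{early} if $m\le b$.

\begin{theorem}[Early Cuts Control Mixing]\label{thm:first}
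Consider any reasoning tree with $q\ge c\,\pi$ for some $c\in(0,1]$, and any cut distribution $\lambda$. Put
\[
\theta_-=\sum_{m\le b}\min_x\lambda(m;x)
\qquad\text{and}\qquad
\theta_+=\max_x\sum_{m\le b}\lambda(m;x)\,.
\]
Then, for all $n\ge0$,
\[
\frac12-n\,\theta_+\ \le\ d(n)\ \le\ (1-c\,\theta_-)^n\,.
\]
\end{theorem}

When $\lambda$ does not depend on the state, $\theta_-$ and $\theta_+$ both equal the probability of an early cut.
\textbf{For fixed $c$ and $\eps$, the mixing time is then, up to constants, the expected wait for an early cut.}

\section{Proofs of Theorems~\ref{thm:separation} and~\ref{thm:first}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Step~A describes one move of the chain. Steps~B and~C give the two bounds.

\medskip\noindent\textbf{Step A (One Formula).}
From $x$, the chain cuts at $m$, proposes $y$, and accepts with probability
\begin{equation}\label{eq:min}
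\min\left\{Q_m(x,y),\ \frac{\pi(y)}{\pi(x)}\,Q_m(y,x)\right\}.
\end{equation}
Summing over $m$ gives $P(x,y)$, except that rejections add mass when $y=x$.
Multiplied by $\pi(x)$, the expression~\eqref{eq:min} is symmetric in $x$ and $y$.
So $\pi(x)P(x,y)=\pi(y)P(y,x)$, and summing over $x$ gives $\pi P=\pi$.

An early cut keeps only a prefix common to all paths.
Thus, for $m\le b$ and all $x,y\in\Omega$,
\[
Q_m(x,y)=\lambda(m;x)\,q(y)\ \ge\ c\,\pi(y)\min_z\lambda(m;z)\,.
\]
Applying this to $(x,y)$ and to $(y,x)$ shows that both terms in~\eqref{eq:min} are at least $c\,\pi(y)\min_z\lambda(m;z)$.
Summing over the early cuts,
\begin{equation}\label{eq:minor}
P(x,y)\ge c\,\theta_-\,\pi(y)\qquad\text{for all }x,y\in\Omega\,.
\end{equation}

\medskip\noindent\textbf{Step B (One Induction).}
Fix $x$, and let $\mu_n=P^n(x,\cdot)$ and $r_n=(1-c\,\theta_-)^n$.
We claim that $\mu_n\ge(1-r_n)\pi$.
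This holds for $n=0$, where $r_0=1$.
If it holds for $n$, then $\nu=\mu_n-(1-r_n)\pi$ is nonnegative with total mass $r_n$.
By $\pi P=\pi$ and~\eqref{eq:minor},
\[
\mu_{n+1}=(1-r_n)\pi+\nu P\ \ge\ (1-r_n)\pi+c\,\theta_-r_n\pi=(1-r_{n+1})\pi\,.
\]
The claim gives $\pi(A)-\mu_n(A)\le r_n$ for every set $A$, so $d(n)\le r_n$.

\medskip\noindent\textbf{Step C (One Union Bound).}
The token at depth $b$ takes at least two values on $\Omega$, so one of them, $v$, has $\pi$-probability at most $1/2$.
Start from a path $x$ with $x_b=v$, and let $A=\{y:y_b\ne v\}$.
Reaching $A$ requires an early cut, which has probability at most $\theta_+$ at each step.
Therefore $d(n)\ge\pi(A)-P^n(x,A)\ge\frac12-n\,\theta_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
All paths share $x_{0:b-1}$, so Item~2 at $t=b-1$ says $q\ge e^{-\eta}U$.
With Item~1, this allows $c=e^{-2\eta}$.

By Item~3, the entropy cut is uniform over the branch nodes of the current path.
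There are at most $k$ of them and one is at depth $b$, so $\theta_-\ge1/k$.
Theorem~\ref{thm:first} gives $d(n)\le\exp(-ne^{-2\eta}/k)$, which is at most $\eps$ once $n\ge e^{2\eta}k\log(1/\eps)$.

For the uniform cut, $\theta_+=b/T$.
So $d(n)\le\eps$ forces $n\ge(\frac12-\eps)\,T/b$.
\end{proof}

\section{Conclusion, Limitations, and Future Work}

The separation between the two samplers reduces to comparing their probabilities of an early cut, $1/k$ and $b/T$.
The shape of the tree below the first branch plays no further part.

Like the original theorem, our bounds concern a single stage and count MH steps, not generated tokens.
They also rely on $q\ge c\,\pi$, and for a real language model $c$ may be extremely small.
In that regime the later cuts, which our upper bound ignores, may do much of the work.
Quantifying their effect is a natural next step.

\appendix

\section{Additional Related Work}\label{app:related}

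\paragraph{Minorization for Metropolis--Hastings.}
Writing the MH kernel as the minimum of a proposal and its time reversal, as in~\eqref{eq:min}, is standard and is central to Billera and Diaconis~\cite{BD01}.
The rate $(1-c)^n$ for an independence sampler with $q\ge c\,\pi$ appears in~\cite{MT96,Liu96}.
Wang~\cite{Wan20} gives a short coupling proof and shows that the rate is exact for the best $c$.
Holden~\cite{Hol98} treats state-dependent proposals that dominate a multiple of the target.
Step~A applies this idea to each early cut.
For the entropy-cut chain under Condition~\ref{cond}, inequality~\eqref{eq:minor} is the minorization of~\cite{ZML26}.
Step~B is Doeblin's argument written as an induction; compare the proof of the convergence theorem in~\cite[Chapter~4]{LP17}.

\paragraph{Bottlenecks.}
The subtree in Step~C is the one chosen in~\cite{ZML26}.
Bounding the escape probability linearly in $n$ is the usual bottleneck argument~\cite[Chapter~7]{LP17}.
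Using it in place of a logarithmic estimate removes the assumption $b\le T/2$.

\paragraph{Other Cut-Based Samplers.}
For constrained generation, Anaya Gonzalez et al.~\cite{AG25} study uniform and perplexity-weighted cuts, and obtain convergence when a full restart always has positive probability.
The upper bound of Theorem~\ref{thm:first} is a quantitative statement of the same kind.
Guo et al.~\cite{GG26} also guide power sampling by entropy.
Theodoropoulos et al.~\cite{TJ26} identify a bias in early-stopped implementations and remove it by fixing the horizon, as the model here does.

\section{Additional Discussion and Remarks}

\subsection{Further Consequences of Theorem~\ref{thm:first}}\label{app:consequences}

Theorem~\ref{thm:separation} uses one side of Theorem~\ref{thm:first} for each chain.
The other sides show that both bounds have the right order.

\begin{corollary}[Matching Bounds]
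Assume Items~1--3 of Condition~\ref{cond}, and that every path has exactly $k$ branch nodes, as in~\cite{ZML26}.
For $\eps\in(0,1/2)$,
\[
\tec(\eps)\ge\Bigl(\frac12-\eps\Bigr)k
\qquad\text{and}\qquad
\tun(\eps)\le\Bigl\lceil e^{2\eta}\,\frac Tb\log\frac1\eps\Bigr\rceil\,.
\]
Consequently, $\tun(\eps)/\tec(\eps)=\Theta_{\eta,\eps}\bigl(T/(kb)\bigr)$.
\end{corollary}

\begin{proof}
The entropy cut has $\theta_+=1/k$, and the uniform cut has $\theta_-=b/T$.
Apply Theorem~\ref{thm:first} with $c=e^{-2\eta}$, and combine with Theorem~\ref{thm:separation}.
\end{proof}

Zhou, Mehrotra, and Liu remark, without giving a statement, that their result extends to unequal entropy jumps and to less symmetric trees.
Here is one such extension.

\begin{corollary}[Unequal Entropy Jumps]
Consider a reasoning tree with $q\ge c\,\pi$, where $c\in(0,1]$.
Suppose that every path $x$ has at most $k$ nonzero entropy jumps, that $\Delta_b(x)>0$, and that $\Delta_t(x)\le R\,\Delta_b(x)$ for all $t$.
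Then $\tec(\eps)\le\lceil c^{-1}R^\beta k\log(1/\eps)\rceil$ for $\eps\in(0,1/2)$.
\end{corollary}

\begin{proof}
For every $x$, we have $\lambda(b;x)=\Delta_b(x)^\beta/\sum_t\Delta_t(x)^\beta\ge1/(R^\beta k)$.
So $\theta_-\ge1/(R^\beta k)$, and Theorem~\ref{thm:first} applies.
\end{proof}

\subsection{The Range of \texorpdfstring{$t$}{t} in Condition~\ref{cond}}\label{app:range}

The case $t=b-1$ of Item~2 cannot be omitted.
Take $T\ge4$ and a tree with two paths $x$ and $y$ that split at depth $b\in\{1,2\}$.
Let $p(x)=p(y)=1/2$ and $q(x)=\delta\in(0,1/2)$.
Items~1, 3, and~4 hold with $\eta=0$, $\Delta=\log2$, and $k=1$.
Item~2 holds for $1<t<T$, since each such prefix determines the path.

The entropy cut always falls at $b$, so~\eqref{eq:min} gives $P(x,y)=\min\{1-\delta,\delta\}=\delta$.
A union bound yields $d(n)\ge\frac12-n\delta$.
Hence $\tec(\eps)\ge(\frac12-\eps)/\delta$, which is unbounded as $\delta\to0$ although $\eta$ and $k$ are fixed.

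\end{document}
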